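# Differentially Private Release of All Levels of Hierarchical Origin/Destination Data without False Positives

Claude

*Autonomous unpublished manuscript*

**Abstract.** An origin/destination (O/D) record has several hierarchical attributes, such as origin, destination and departure time. Choosing a level for each of $d$ hierarchies of depth $g$ gives $(g+1)^d$ tables. We show that all of them can be released under $(\varepsilon,\delta)$-differential privacy with no false positives, at nearly the price of one histogram. For fixed $d$, every count has an arbitrarily small constant relative error plus an additive error
$$\tilde O\Big(\big(\sqrt{\log n\,\log(1/\delta)}+\log(1/\delta)\big)/\varepsilon\Big),$$
where $n$ is the number of users. The guarantee holds for all counts with probability one, and the partitions need not be known in advance. The hidden factors are polylogarithmic in $g$, $\log n$ and $\log(1/\delta)$. The result follows from a general mechanism whose error is polylogarithmic in the number of queries that one record can satisfy and does not otherwise depend on the number of queries. A fingerprinting code built from Riesz products shows that the bound is optimal up to the hidden factors, already for two binary hierarchies.

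## 1 Introduction

Mobility data are consulted at many resolutions. One analyst needs the flows from municipalities to regions, while another needs the hourly flows between provinces. Boninsegna and Silvestri [1] proposed `InfTDA`, a variant of the Census TopDown algorithm [2], to release such data under differential privacy (DP). Their work leaves three problems. The publisher must choose a single tree of tables. False positives are reduced only by a heuristic. Hierarchies with unknown partitions are left to future research. This paper addresses the three together.

*The Lattice of Tables.* A table is specified by one level for each attribute. The destination tree of [1] follows the levels $(0,0),(0,1),(1,1),\dots,(g,g)$, and so contains $2g+1$ of the $(g+1)^2$ O/D tables. With $d$ attributes, on the order of $g^{d-1}$ trees are needed to cover all tables. Dividing the privacy budget among them multiplies the error by about $g^{(d-1)/2}$.

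*Excluding False Positives.* A false positive is a positive released flow that no user has travelled. For a single table, false positives can be excluded by suppressing the flows below about $\log(1/\delta)/\varepsilon$, and this threshold is necessary [3, 4]. We ask how much it must grow when all tables are released.

*The Accuracy.* A purely additive error grows polynomially with the depth even on one tree [7]. As in [7, 11], we therefore also allow a small relative error $\eta$. A flow $q$ is then known within a fraction $\eta+\tau/q$ of its value, where $\tau$ is the additive error. This fraction improves as one zooms out.

We look for a mechanism with three properties.

1. (*Privacy*) It is $(\varepsilon,\delta)$-DP.
2. (*Accuracy at all levels*) Every flow $q$ of every table is released as at least $(1-\eta)q-\tau$.
3. (*No false positives*) No released flow exceeds the true one.

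### 1.1 Our Results

Write $L=\ln(1/\delta)$. We prove the following.

1. Our mechanism `ZoomMW` achieves the three properties for any family of counting queries on a universe of size $N$ in which a record satisfies at most $\Delta$ queries. For constant $\eta$, its additive error is $(\sqrt{L\log(nN)}+L)/\varepsilon$ times a factor polylogarithmic in $\Delta$, $L$ and $\log(nN)$ (Theorems 2 and 3).
2. For hierarchical attributes, the dependence on $N$ can be removed (Corollary 1).
3. A matching lower bound holds for O/D data, even if one only has to distinguish empty flows from large ones (Theorem 4).

**Theorem 1 (Informal version of the main result).** *Fix $d\ge2$ and $\eta$. All tables of $d$ hierarchies of depth $g$ can be released with the three properties and*
$$\tau=\tilde O\left(\frac{\sqrt{L\log n}+L}{\varepsilon}\right),$$
*where $\tilde O$ hides factors polylogarithmic in $g$, $L$ and $\log n$. In the sparse regime $\log n=O(g)$, this is optimal up to those factors.*

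The exponents do not depend on $d$. In particular, for the customary choice $\delta\le1/n$, the whole lattice has additive error $\tilde O(L/\varepsilon)$, as a single table does.

### 1.2 Previous Work

*Sparse Histograms.* Thresholding goes back to Korolova et al. [3], and Desfontaines et al. [4] found the optimal rule for one table. For $\Delta$ tables, Gaussian thresholding [5] has threshold $O(\sqrt\Delta\log(\Delta/\delta)/\varepsilon)$. The bounded noise of Dagan and Kur [6] improves this to $O(\sqrt{\Delta L}/\varepsilon)$ when $\delta$ is not too small. Here $\Delta=(g+1)^d$, so both bounds grow as $g^{d/2}$.

*Trees.* For one hierarchy, Ghazi et al. [7] obtain relative error with a per-node additive term logarithmic in the depth. Lebeda et al. [8] detect heavy nodes by a binary search over the levels, which we reuse in Corollary 1. Lebeda and Wu [9] treat pure DP. These methods use the fact that the nodes containing a record form a chain. Our lower bound shows that their logarithmic dependence on the depth under approximate DP cannot extend to two hierarchies without a dependence on $n$.

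*Multiplicative Weights.* We build on the private multiplicative weights method of Hardt and Rothblum [10]. The closest result to Theorem 3 is `PREM` [11], which gives relative error for arbitrary counting queries. Its additive term is a product of $\sqrt{\log N}$, the logarithm of the total number of queries, and further powers of $\log n$ and $L$. The idea of charging a record only for the positive tests that involve it is due to Kaplan, Mansour and Stemmer [12]; see also [13]. Our test combines this idea with bounded noise in the spirit of [6]. The new ingredient is a schedule that turns a bound on the *average* charge into a bound on *every* charge, while keeping every count accurate.

*Lower Bounds.* We use fingerprinting [14, 15] with likelihood scores [16], and the replication of records from [17]. Riesz products of Haar functions come from discrepancy and approximation theory [18, 19]. To our knowledge they have not been used as fingerprinting distributions before.

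### 1.3 Structure of the Paper

Section 2 fixes the privacy model, and Section 3 defines the tables and the error. Section 4 presents and analyzes the mechanism. Section 5 proves the lower bound, and Section 6 lists what remains open.

## 2 Preliminaries

A dataset $D$ consists of $n$ records from a finite universe $\mathcal X$ with $|\mathcal X|\le N$, where $n,N\ge2$ are public. For $A\subseteq\mathcal X$, let $q(A)$ be the number of records in $A$. For weights $\mu:\mathcal X\to(0,\infty)$, let $\mu(A)=\sum_{z\in A}\mu(z)$. As in [1], neighboring datasets differ by the substitution of one record.

**Definition 1 (Differential Privacy [20]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le(\varepsilon/8)^2$, so that $L>4$. We use post-processing and basic composition [20]. We also use group privacy: for datasets that differ in $r$ records,
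$$\Pr[\mathcal M(D)\in E]\le e^{r\varepsilon}\Pr[\mathcal M(D')\in E]+\delta\sum_{i=0}^{r-1}e^{i\varepsilon}.\tag{1}$$

## 3 Lattice Structure of O/D Data

*Tables and Cells.* A hierarchy of depth $g$ is a rooted tree whose leaves lie at level $g$. We call its nodes *areas*. A record consists of one leaf from each of $d$ hierarchies. A *cell* consists of one area from each hierarchy, and we identify it with the set of possible records below those areas. A *table* is the set of cells with prescribed levels. For $d=2$, the counts $q(c)$ are the hierarchical range queries of [1] at all pairs of levels.

More generally, a *workload* is any family $\mathcal C$ of subsets of $\mathcal X$, still called cells. It has *overlap* $\Delta$ if every point lies in at most $\Delta$ cells. The workload of all tables has overlap $(g+1)^d$.

*Errors.* The last two properties of Section 1 are captured by one definition.

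**Definition 2 (Faithful Release).** Let $0<\eta\le1/2$. Non-negative integers $\hat q(c)$ are *$(\eta,\tau)$-faithful* if
$$(1-\eta)q(c)-\tau\le\hat q(c)\le q(c)\qquad\text{for every }c\in\mathcal C.$$

We do not require the values $\hat q(c)$ to come from a single dataset, and we cannot. Suppose a DP mechanism outputs only records present in its input. If the input records are distinct, each appears in the output with probability at most $\delta$, so the output is empty with probability at least $1-n\delta$. A single dataset is nevertheless available if small false positives are accepted.

**Proposition 1 (A Single Tabular Dataset).** *An $(\eta,\tau)$-faithful release can be post-processed into a dataset of $n$ records whose counts satisfy $|\tilde q(c)-q(c)|\le2\eta q(c)+2\tau$ for every cell.*

*Proof.* Choose any dataset of $n$ records with $\hat q(c)\le\tilde q(c)\le(\hat q(c)+\tau)/(1-\eta)$ for all $c$. One exists, since $D$ qualifies. Then $(1-\eta)q(c)-\tau\le\tilde q(c)\le(q(c)+\tau)/(1-\eta)$. ∎

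If fractional records are allowed, finding such a dataset is a linear program.

## 4 The Multiplicative Weights Algorithm

The algorithm keeps public weights $\mu$ and tests whether $\mu(A)$ predicts $q(A)$. If it does not, an alarm fires and the weights on $A$ are corrected. A record essentially pays in privacy only for the alarms on sets that contain it.

A potential argument shows that the average record is involved in $O(\log(nN))$ alarms, for constant $\eta$. Some records may be involved in many more, and they may fill entire cells. One could set them aside and restart on them, but $\log n$ restarts would multiply both the number of alarms and the number of error terms by $\log n$. We avoid these two losses as follows.

*Quotas are earned.* At a restart, each point receives only a small quota of alarms. It obtains a larger quota only after its weight has grown, and it keeps that growth. Since weights are bounded, all the large quotas of a point are paid from one budget.

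*Few cells are recounted.* After a few restarts, the records set aside are so rare that the cells still needing them contain a small fraction of the data. We close all other cells and recount the remaining ones from scratch. Errors therefore accumulate over only a few restarts.

### 4.1 `ZoomMW`: Multiplicative Weights with Earned Quotas

The data are accessed only through the following test, which we construct in Section 4.2.

**Lemma 1 (The Alarm).** *For integers $w\ge1$ and $k\ge2$, there are an integer*
$$\tau_0=O\big(\varepsilon^{-1}\sqrt{L(w+L)}\,\log(kL)\big)$$
*and a randomized test $\mathtt{Alarm}(x)$ that never fires for $x\le0$, always fires for $x\ge\tau_0$, and has the following property.*

*Consider an algorithm that accesses the data only through a bounded number of calls $\mathtt{Alarm}(\pm q(A)-\theta)$, where $A$, $\theta$ and the sign are determined by earlier outcomes. Suppose that in every run on a dataset of at most $n$ records, each point of $\mathcal X$ belongs to $A$ in at most $k$ calls, of which at most $w$ fire. Then the algorithm is $(\varepsilon,\delta)$-DP.*

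Set
$$\zeta=\eta/3,\qquad \Lambda=\ln(4nN),\qquad I=\lfloor\log_4\Lambda\rfloor+1,$$
$$Q=\lceil36(I+1)/\zeta^2\rceil,\qquad K=2\lceil\log_2(70\Delta\Lambda/\zeta)\rceil,\qquad J=K(I+1).$$
Note that $\Lambda<4^I\le4\Lambda$. The values of $w$ and $k$ are given in the proof of Theorem 2, and they do not depend on $\tau_0$.

```
Algorithm 1: ZoomMW
 1  μ(z) ← 1/(2N) for all z;  s ← n;  all cells are open
 2  loop                                          ▷ an epoch
 3     R_c ← c, m_c ← 0 for every open c;  F ← union of the open cells
 4     repeat K times                             ▷ a phase
 5        μ ← max{μ/(68Λ), 1/(2N)} pointwise;  S ← F;  F ← ∅
 6        for i = 0,…,I:  S ← Pass(S, 4^i)
 7        s ← s/2
 8        if s < 1: go to line 13
 9     for every open cell c:
10        while Alarm(q(R_c) − μ(R_c)) fires: double μ on R_c
11        if μ(R_c) ≤ ζ(m_c + Jτ₀): close c
12     s ← 2^(K/2)·s
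13  return q̂(c) = max{0, ⌈(1−ζ)m_c − Jτ₀⌉} for every cell c
```

```
Algorithm 2: Pass(S, b)                  ▷ modifies μ, F, R_c, m_c
 1  μ₀ ← μ;  S' ← ∅
 2  for every open cell c:
 3     while A := R_c ∩ S is not empty:
 4        if Alarm(q(A) − (1+ζ)μ(A)) fires: multiply μ by e^(ζ/2) on A
 5        else if Alarm((1−ζ)μ(A) − q(A)) fires: multiply μ by e^(−ζ/2) on A
 6        else: m_c ← m_c + μ(A);  R_c ← R_c \ A
 7        move from S to S' every z with μ(z) ≥ e^b·μ₀(z)
 8        move from S to F every z updated Q·b times in this pass
 9  μ(z) ← μ₀(z) for every z outside S'
10  return S'
```

Here $R_c$ is the part of $c$ not yet counted in the current epoch, and $m_c$ estimates the rest of $c$. A closed cell keeps its value $m_c$. The set $S'$ holds the points that have earned a larger quota, and $F$ holds those that have exhausted theirs. All these sets consist of points of the universe, whether or not they occur in the data. They are determined by the outcomes of the alarms.

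The analysis below holds for every dataset of at most $n$ records.

**Observation 1.** *In every run:*

*(a) Weights never exceed $2n$. Outside `Pass` they are at least $1/(2N)$. A complete call of `Pass` decreases no weight.*

*(b) Every cell satisfies $|q(c\setminus R_c)-m_c|\le\zeta m_c+J\tau_0$.*

*(c) At the end of each phase, $R_c\subseteq F$ for every open cell.*

*Proof.* (a) An alarm increases the weights on a set $A$ only if $\mu(A)<q(A)\le n$, and by a factor of at most 2. The other claims follow from line 9 of `Pass` and line 5 of `ZoomMW`.

(b) When line 6 of `Pass` accepts a set $A$, both alarms were silent, so $|q(A)-\mu(A)|\le\zeta\mu(A)+\tau_0$. The sets accepted for $c$ in an epoch partition $c\setminus R_c$. There is at most one per pass, so there are at most $J$.

(c) By induction, $R_c\subseteq S$ after line 5 of `ZoomMW`. A point that stays in $S$ for a whole pass is removed from $R_c$ for every open $c$. Hence $R_c\subseteq F\cup S'$ after each pass. The last pass has $b>\Lambda$, so it returns $S'=\emptyset$ by (a). ∎

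**Lemma 2 (One Pass).** *Suppose $\mathtt{Pass}(S,b)$ starts with $b\ge1$, $q(S)\le s$ and $\mu(\mathcal X)\le sb$. Then it moves at most $s/(2(I+1))$ records to $F$, and it ends with $\mu(\mathcal X)\le4sb$.*

*Proof.* Let $\Phi(\mu)=\sum_{z\in D}\ln\mu(z)-\mu(\mathcal X)$, where the sum is over records, and put $\alpha=\zeta/2$. An update in line 4 has $\mu(A)\le q(A)/(1+2\alpha)$. Since $e^\alpha-1\le\alpha(1+\alpha)$, it raises $\Phi$ by
$$\alpha q(A)-(e^\alpha-1)\mu(A)\ge\frac{\alpha^2q(A)}{1+2\alpha}.$$
An update in line 5 has $\mu(A)\ge q(A)/(1-2\alpha)$. Since $1-e^{-\alpha}\ge\alpha(1-\alpha)$, it raises $\Phi$ by
$$-\alpha q(A)+(1-e^{-\alpha})\mu(A)\ge\frac{\alpha^2q(A)}{1-2\alpha}.$$
Both increases are at least $\zeta^2q(A)/6$.

Let $U$ be the sum of $q(A)$ over all updates, and let $\mu_1$ be the weights just before line 9. Only points of the initial set $S$ change weight. By line 7, they satisfy $\ln(\mu_1/\mu_0)\le b+\alpha\le2b$. Therefore
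$$\frac{\zeta^2U}{6}\le\Phi(\mu_1)-\Phi(\mu_0)\le2bs+\mu_0(\mathcal X)-\mu_1(\mathcal X)\le3sb-\mu_1(\mathcal X).$$
This gives $U\le18sb/\zeta^2$ and $\mu_1(\mathcal X)\le3sb$. Each record moved to $F$ contributes $Qb$ to $U$, which proves the first claim. After line 9, the total weight is at most $\mu_0(\mathcal X)+\mu_1(\mathcal X)\le4sb$. ∎

**Lemma 3 (Shrinking).** *At the start of every phase,*
$$s\ge1,\qquad q(F)\le s,\qquad\mu(\mathcal X)\le34\Lambda s.\tag{2}$$
*The bound $q(F)\le s$ also holds at line 8 of `ZoomMW`. There are at most $2\log_2n+1$ phases in total.*

*Proof.* The conditions (2) hold initially. Assume that they hold at the start of a phase. Line 5 leaves total weight at most $s/2+1/2\le s$. We can therefore apply Lemma 2 successively with $b=1,4,\dots,4^I$. At most $s/2$ records enter $F$, and the final weight is at most $4^{I+1}s\le16\Lambda s$. After $s$ is halved,
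$$q(F)\le s,\qquad\mu(\mathcal X)\le32\Lambda s.$$
This proves (2) for a following phase of the same epoch.

Suppose instead that lines 9–12 follow. A doubling adds weight $\mu(R_c)<q(R_c)$, and $R_c\subseteq F$. By Observation 1(a), each record of $F$ takes part in at most $\Lambda/\ln2\le2\Lambda$ of these doublings. The total weight thus stays at most $34\Lambda s$.

For a cell that stays open, Observation 1(b) and line 11 give
$$q(c\setminus R_c)\le2(m_c+J\tau_0)<2\mu(R_c)/\zeta.$$
Weights only increase in lines 9–11, and the overlap is $\Delta$. Hence the number of records in the union of the open cells is at most
$$q(F)+\frac{2\Delta}{\zeta}\cdot34\Lambda s\le\frac{70\Delta\Lambda}{\zeta}s\le2^{K/2}s.$$
This proves (2) for the next epoch.

Finally, suppose $E$ epochs are completed before the last one. The last epoch starts with $s=n2^{-EK/2}\ge1$ and has at most $\log_2s+1$ phases. The total is at most $EK/2+\log_2n+1\le2\log_2n+1$. ∎

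**Theorem 2 (Privacy of `ZoomMW`).** *With suitable $w=O(\eta^{-2}\Lambda\log^2\Lambda)$ and $k=O(w+\Delta\Lambda)$ in Lemma 1, `ZoomMW` is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $T=2\log_2n+1=O(\Lambda)$, and fix any point $z\in\mathcal X$. Follow $\ln\mu(z)$ through the run, treating each call of `Pass` as one step. By Observation 1(a), it stays in an interval of length $\Lambda$. It decreases only in line 5, by at most $\ln(68\Lambda)$ each time. The sum of all its increases is therefore at most
$$G=\Lambda+T\ln(68\Lambda)=O(\Lambda\log\Lambda).$$

Consider a phase in which the last pass entered by $z$ has index $i$. In that phase, $z$ is updated at most $Q(1+4+\dots+4^i)\le2Q\,4^i$ times. If $i=0$, this is $2Q$. If $i\ge1$, then pass $i-1$ increased $\ln\mu(z)$ by at least $4^{i-1}$, so the number of updates is at most $8Q$ times that increase. In line 10, each doubling increases $\ln\mu(z)$ by $\ln2$.

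Every firing alarm whose set contains $z$ causes an update or a doubling of $\mu(z)$. The number of such alarms is thus at most
$$w=\lceil2QT+8QG+2G\rceil=O(\eta^{-2}\Lambda\log^2\Lambda).$$

An iteration of the loop in `Pass` with $z\in A$ makes at most two calls. It either fires an alarm or removes $z$ from some $R_c$, and the latter happens at most $\Delta$ times per epoch. Line 10 adds at most $\Delta$ silent calls containing $z$ per epoch. Hence $z$ belongs to at most $k=\lceil2w+3\Delta T\rceil$ calls, and Lemma 1 applies. ∎

**Theorem 3 (Utility of `ZoomMW`).** *For every workload of overlap $\Delta$, the output of `ZoomMW` is $(\eta,\tau)$-faithful with probability one, where*
$$\tau=O\left(\frac1\varepsilon\Big(\frac{\sqrt{\Lambda L}}{\eta}+L\Big)\log^2\Lambda\;\log^2\frac{\Delta\Lambda L}{\eta}\right),\qquad\Lambda=\ln(4nN).\tag{3}$$

*Proof.* If $c$ is closed in line 11, the last alarm in line 10 was silent, so
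$$q(R_c)\le\mu(R_c)+\tau_0\le\zeta(m_c+J\tau_0)+\tau_0.$$
If $c$ is still open when the algorithm stops, then $q(R_c)\le q(F)\le s<1$, so $q(R_c)=0$. In both cases, Observation 1(b) yields
$$(1-\zeta)m_c-J\tau_0\le q(c)\le(1+2\zeta)m_c+3J\tau_0.$$
Since $q(c)$ is a non-negative integer, the left inequality gives $\hat q(c)\le q(c)$. The right one gives
$$\hat q(c)\ge\frac{1-\zeta}{1+2\zeta}\big(q(c)-3J\tau_0\big)-J\tau_0\ge(1-\eta)q(c)-4J\tau_0.$$
So $\tau=4J\tau_0$ suffices. Substituting $J=O(\log\Lambda\,\log(\Delta\Lambda/\eta))$ and the values of $w$ and $k$ gives (3). ∎

### 4.2 `Alarm`: A Test with Bounded Noise

*Proof of Lemma 1.* Put $\kappa=L/(w+L)$, $\lambda=250L/\varepsilon$ and $\sigma=\sqrt\kappa/\lambda$. Define $p_0=0$, $p_1=\delta^2/k$ and, for $i\ge1$,
$$p_{i+1}=\min\{\tfrac12,\;p_i(1+x_i)^\sigma\},\qquad x_i=\sqrt{1+1/(kp_i)}.$$
Let $R$ be the first index with $p_R=1/2$, and let $\tau_0=2R$. For $0\le i\le R$, set $p(i)=p_i$ and $p(2R-i)=1-p_i$. Extend $p$ by 0 to the left and by 1 to the right. The test $\mathtt{Alarm}(x)$ fires with probability $p(\lfloor x\rfloor)$.

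*The size of $\tau_0$.* Let $u_i=\ln(1/(kp_i))$, so that $u_1=2L$. Since $1+x_i\ge\max\{2,e^{u_i/2}\}$, every step but the last decreases $u_i$ by at least $\sigma\max\{\ln2,u_i/2\}$. It takes $O(\sigma^{-1}\log L)$ steps to reach $u_i\le1$, and $O(\sigma^{-1}\log k)$ more to reach $p_i=1/2$. This is the claimed bound.

*One call.* Let $D$ and $D'$ have at most $n$ records and differ by adding or removing a record $z$. For a call, let $\xi$ be the logarithm of the ratio between the probabilities of its outcome under $D$ and under $D'$. Let $\beta$ be its firing probability under $D$. Expectations are under $D$, conditioned on earlier outcomes.

The two distributions can differ only if $z\in A$. When they differ, there is an index $0\le i<R$ such that one outcome, which we call *rare*, has probabilities $p_i$ and $p_{i+1}$ in some order. Moreover $\beta\ge p_i$. The call is *extreme* if $i=0$ and *regular* otherwise. We claim that a regular call satisfies
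$$\mathbb E\,e^{\lambda\xi}\le1+12\kappa(\beta+1/k).\tag{4}$$

Let $f(u)=e^u-1-u$. Comparing power series gives
$$f(\lambda\xi)+\lambda f(-\xi)\le2f(\lambda|\xi|)\le(e^{\lambda|\xi|}-1)^2.$$
Since $\mathbb E\,e^{-\xi}=1$, taking expectations gives $\mathbb E\,e^{\lambda\xi}-1\le\mathbb E(e^{\lambda|\xi|}-1)^2$. We bound the contributions of the two outcomes to the right side.

- The rare outcome has probability at most $p_{i+1}\le2p_i$, because $1+x_i\le e^{2L}$ and $\sigma\le1/(250L)$. It has $e^{\lambda|\xi|}-1\le(1+x_i)^{\sqrt\kappa}-1\le\sqrt\kappa\,x_i$. It contributes at most $2\kappa(p_i+1/k)$.
- The other outcome has $|\xi|\le2(p_{i+1}-p_i)\le2\sigma p_ix_i$. Hence $\lambda|\xi|\le2\sqrt{\kappa p_i(p_i+1/k)}\le\sqrt2$. Since $(e^u-1)^2\le5u^2$ on $[0,\sqrt2]$, it contributes at most $10\kappa(p_i+1/k)$.

This proves (4).

*The whole run.* Every call satisfies $\mathbb E\,e^{-\mathbf 1\{\text{fires}\}}\le e^{-\beta/2}$. Thus $\exp(\sum\beta/2-\#\text{firings})$, taken over the calls containing $z$, is a supermartingale. By Markov's inequality, except with probability $\delta^2$,
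$$\sum\beta\le2(w+2L).$$
Likewise, (4) gives a supermartingale over the regular calls. Except with a further probability $\delta^2$,
$$\lambda\sum_{\text{regular}}\xi\le2L+12\kappa\Big(\sum\beta+1\Big)\le62L.$$
The regular calls then contribute at most $\varepsilon/4$ to the privacy loss.

The probability that some extreme call has its rare outcome is at most $kp_1=\delta^2$. Otherwise, the extreme calls contribute at most $2kp_1\le\varepsilon/4$.

The total loss therefore exceeds $\varepsilon/2$ with probability at most $3\delta^2$. This gives $(\varepsilon/2,3\delta^2)$-DP for an addition or a removal. A substitution is a removal followed by an addition, and $3\delta^2(1+e^{1/2})\le\delta$. ∎

### 4.3 Unknown Partitions

**Corollary 1.** *For $d$ hierarchies of depth $g$ with arbitrary branching, there is an $(\varepsilon,\delta)$-DP mechanism whose output on all tables is always $(\eta,\tau)$-faithful. Here $\tau$ is given by (3) with $\Delta=(g+1)^d$ and $\Lambda=O(d\log(ng))$. The mechanism never needs to list an empty area.*

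*Proof.* We use two stages, each with parameters $(\varepsilon/2,\delta/4)$.

The first stage runs the search of [8] on each hierarchy, with our test. Process the levels $1,\dots,g$ in the preorder of a balanced binary search tree. For each unmarked area of the current level, call `Alarm` on the number of records in that area. If it fires, mark the area and its ancestors as *found*. Otherwise mark the area and its descendants as *small*. The root counts as found.

After a level is processed, either all coarser or all finer areas on the path of a given point are marked. Each point therefore takes part in at most $d\lceil\log_2(g+1)\rceil$ calls in total. Lemma 1 gives privacy with a value $\tau_0$ that is within the bound (3). Empty areas never fire and can be skipped. At most $ng+1$ areas are found in each hierarchy, and every other area has fewer than $\tau_0$ records.

The second stage replaces each attribute of each record by its deepest found ancestor. The new universe has at most $(ng+1)^d$ points. A cell whose areas are all found corresponds to a subset of this universe with the same count, and these subsets have overlap $(g+1)^d$. Run `ZoomMW` on them. Every other cell has fewer than $\tau_0$ records, and we release 0 for it. ∎

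## 5 A Matching Lower Bound

Consider mechanisms that only report a set of cells. Such a mechanism has *threshold* $\tau\in\mathbb N$ if it never reports an empty cell, and it reports each cell with at least $\tau$ records with probability at least $2/3$. An $(\eta,\tau)$-faithful release gives threshold $\lfloor2\tau\rfloor+1$, by reporting the cells with $\hat q(c)>0$.

**Theorem 4 (Lower Bound for O/D Data).** *Take two hierarchies of depth $g$ in which every non-leaf area has at least two subareas. Let*
$$h=\min\{g-1,\lfloor\log_4(\varepsilon n/L)\rfloor\},$$
*and assume $h\ge1$ and $\delta\le(\varepsilon/(8h))^2$. Every $(\varepsilon,\delta)$-DP mechanism for all O/D tables on $n$ records has threshold*
$$\tau=\Omega\big((\sqrt{hL}+L)/\varepsilon\big).$$

If $\log n=O(g)$ and $n\ge(4L/\varepsilon)^2$, then $h=\Omega(\log n)$, and the bound matches Corollary 1 up to the factors hidden in Theorem 1. It extends to $d>2$ by fixing the other attributes.

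*The Hard Distributions.* In each hierarchy, choose an area of level 1 and a complete binary subtree of depth $h$ below it. Extend its leaves to level $g$ arbitrarily. A trip between the two subtrees is a pair $z=(u,v)\in\{\pm1\}^h\times\{\pm1\}^h$. For $1\le j\le h$, define its $j$-th *block* and *sign* by
$$B_j(z)=(j;\;u_1,\dots,u_{j-1};\;v_1,\dots,v_{h-j}),\qquad\chi_j(z)=u_j\,v_{h+1-j}.$$
There are $h2^{h-1}$ blocks. For a block $B$ of index $j$, let $c_B$ be the O/D cell obtained by extending both of its prefixes with $+1$. Given numbers $\theta_B\in(-1,1)$, define the Riesz product
$$\pi_\theta(z)=4^{-h}\prod_{j=1}^h\big(1+\theta_{B_j(z)}\chi_j(z)\big).$$

**Lemma 4.** *For every $\theta$, the function $\pi_\theta$ is a probability distribution, and $\pi_\theta(c_B)=(1+\theta_B)2^{-h-1}$.*

*Proof.* Expand the product into terms indexed by the sets $Y\subseteq\{1,\dots,h\}$. For non-empty $Y$, the term changes sign when $u_{\max Y}$ is flipped, and also when $v_{h+1-\min Y}$ is flipped. It therefore sums to zero over all $z$, and the total mass is 1.

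A cell $c_B$ of index $j$ fixes only $u_1,\dots,u_j$ and $v_1,\dots,v_{h+1-j}$. A term thus sums to zero over $c_B$ if $\max Y>j$ or $\min Y<j$. Only $Y=\emptyset$ and $Y=\{j\}$ remain, and $\chi_j=1$ on $c_B$. ∎

Each cell $c_B$ can thus be made nearly empty or heavy without affecting the probabilities of the others, although the cells overlap.

*Proof of Theorem 4.* We first show that $\tau\ge L/(2\varepsilon)$. If $\tau>n$, this follows from $h\ge1$. Otherwise, move $\tau$ records into an empty cell. By (1), $2/3\le\delta e^{\tau\varepsilon}/\varepsilon$. Since $\varepsilon\ge8\sqrt\delta$, we get $e^{\tau\varepsilon}\ge\delta^{-1/2}$, as required.

Now put
$$r=\lfloor L/(4\varepsilon)\rfloor,\qquad s=\lfloor\sqrt{h/L}/30\rfloor,\qquad M=s2^{h-1}.$$
If $s<400$, then $\sqrt{hL}=O(L)$ and we are done. Otherwise it suffices to show $\tau>rs/8$. Suppose that $\tau\le rs/8$.

Draw $t_B$ independently and uniformly from $[t_0,1]$, where $t_0=1/(10\sqrt s)$, and let $\theta_B=t_B^2-1$. Given $t$, draw $z_1,\dots,z_M$ independently from $\pi_\theta$. The dataset contains $r$ copies of each $z_i$. Since $rM\le4^hL/\varepsilon\le n$, we can complete it to $n$ records with a fixed trip outside the chosen areas.

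Let $a_B\in\{0,1\}$ indicate whether $c_B$ is reported. Define the score
$$W_a(z)=\sum_Ba_B\frac{\partial\ln\pi_\theta(z)}{\partial t_B}=\sum_{j=1}^ha_{B_j(z)}\,\psi\big(t_{B_j(z)},\chi_j(z)\big),$$
where $\psi(t,1)=2/t$ and $\psi(t,-1)=-2t/(2-t^2)$.

*Accuracy makes the score large.* If $t_B=t_0$, Lemma 4 shows that $c_B$ is non-empty with probability at most $st_0^2/4=1/400$. If $t_B=1$, the number of samples in $c_B$ is binomial with mean $s/4$. By Chebyshev's inequality, it is at least $s/8$ with probability at least $1-16/s\ge24/25$. Hence
$$\mathbb E[a_B\mid t_B=1]-\mathbb E[a_B\mid t_B=t_0]\ge1/4.$$
Differentiating the finite sum that defines $\mathbb E[a_B\mid t]$ gives
$$\frac{\partial}{\partial t_B}\mathbb E[a_B\mid t]=\mathbb E\Big[a_B\sum_{i=1}^M\frac{\partial\ln\pi_\theta(z_i)}{\partial t_B}\;\Big|\;t\Big].$$
By the fundamental theorem of calculus, the average of the left side over $t$ is at least $1/4$. Summing over the $h2^{h-1}$ blocks yields
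$$\frac1M\sum_{i=1}^M\mathbb E\,W_a(z_i)\ge\frac h{4s}\ge7.5\sqrt{hL}.\tag{5}$$

*A fresh trip has a small score.* Let $\lambda=\sqrt{L/h}\le1/(30s)$. Then $|\lambda\psi|\le2\lambda/t_0\le1$, and so $|W_a|\le h/\lambda$. Fix $t$ and $a$. If $\chi$ is a sign with $\Pr[\chi=1]=t_B^2/2$, then $\psi(t_B,\chi)$ has mean zero and second moment $2+2t_B^2/(2-t_B^2)\le4$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\gamma_B:=\mathbb E_\chi\,e^{\lambda a_B\psi(t_B,\chi)}\le1+4\lambda^2.$$
The function $\chi\mapsto(1+\theta_B\chi)e^{\lambda a_B\psi(t_B,\chi)}$ on $\{\pm1\}$ is positive and has average $\gamma_B$. It therefore equals $\gamma_B(1+\theta'_B\chi)$ for some $\theta'_B\in(-1,1)$. Applying Lemma 4 to $\theta'$ gives
$$\mathbb E_{z\sim\pi_\theta}\,e^{\lambda W_a(z)}\le(1+4\lambda^2)^h\sum_z\pi_{\theta'}(z)\le e^{4L}.$$

*Privacy gives a contradiction.* Let $a'$ be the output when $z_i$ is replaced by an independent sample. Given $t$, the trip $z_i$ is independent of $a'$. By Markov's inequality, $\Pr[W_{a'}(z_i)>6L/\lambda]\le\delta^2$. The two datasets differ in at most $r$ records, and $e^{r\varepsilon}\le\delta^{-1/4}$. Applying (1) conditionally on $t$ and all samples gives
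$$\Pr[W_a(z_i)>6L/\lambda]\le\delta^{7/4}+r\delta^{3/4}.$$
The assumption on $\delta$ implies $h\delta^{7/4}\le1$ and $hr\delta^{3/4}\le L/4$. Consequently, for every $i$,
$$\mathbb E\,W_a(z_i)\le\frac{6L}\lambda+\frac h\lambda\big(\delta^{7/4}+r\delta^{3/4}\big)\le\frac{7L}\lambda=7\sqrt{hL}.$$
This contradicts (5). ∎

## 6 Conclusion and Future Directions

Once a small relative error is accepted, a publisher of hierarchical O/D data need not choose a tree, know the partitions in advance, or tolerate false positives. For sparse data and any fixed number $d\ge2$ of hierarchies, the optimal additive error is $(\sqrt{L\log n}+L)/\varepsilon$, up to factors polylogarithmic in $g$, $L$ and $\log n$.

Three questions remain. The first is the exact power of the logarithmic factors in (3). The second concerns computation: `ZoomMW` stores a weight for each of up to $(ng+1)^d$ points, so it is efficient only for small $d$. The third is practical. We have not optimized the constants or run experiments, and a deployable version would need a numerical calibration of the alarm and the quotas.
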